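# Round Robins are the Only Obstacle to Deterministic Additive Belief Updating at Bounded In-Degree and Branching Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branching depth of a Bayes network is the largest number of nodes with several children on one directed path. The round robin $R_t$ is a chain that reads $t$ roots in turn, $t$ times over. We show that if in-degree and branching depth are bounded, and a fixed $R_t$ is excluded as a subdivision, then null-evidence belief updating with additive error $\epsilon$ takes deterministic time polynomial in the input size and $1/\epsilon$. The same follows for max-$k$-connected networks, for every fixed $k$, with arbitrary in-degrees and domains. On round robins the problem is as hard as derandomizing Boolean formulas. This classifies all classes of topologies that have bounded in-degree and branching depth and are closed under topological minors.

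*Key words:* Bayes network, Complexity, Max-k-connected, Derandomization, Dichotomy

## 1 Introduction

A Bayes network $\mathcal B$ specifies a distribution by a directed acyclic graph and one conditional probability table (CPT) per node [14]. Each node $X\in V$ is a random variable with a finite domain, and

$$\Pr(V)=\prod_{X\in V}\Pr(X\mid \mathrm{Parents}(X)).$$

We assume that the tables are listed in full and have rational entries. *Belief updating* asks for $\Pr(X=x\mid\mathcal E)$, where the evidence $\mathcal E$ is a partial assignment. In the *null-evidence* case, $\mathcal E$ is empty.

Both exact and approximate belief updating are hard in general [3,4], so one wants to know precisely which topologies are tractable. For exact inference with evidence, the answer is essentially bounded treewidth [10]. Without evidence, the directions of the edges matter. Call a network *max-$k$-connected* if no two nodes are joined by more than $k$ directed paths. Shimony and Domshlak [17] showed that null-evidence belief updating is easy for $k=1$. Karpas, Shimony and Beimel [9] showed that relative approximation is NP-hard already for $k=2$.

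The probabilities in their reduction are exponentially small. Larger probabilities can be estimated by sampling [7], at the price of occasional failure. This leaves the question of which topologies admit efficient estimates that are *always* within the stated additive error.

The closest earlier results that we know are the following. Dagum and Luby [5] gave a deterministic algorithm for networks without extreme probabilities, with running time $2^{(\log n)^c}$, where $c$ grows linearly with the depth. Servedio and Tan [16] treat read-$k$ DNF formulas. For unbounded depth, the pseudorandom generator of Impagliazzo, Meka and Zuckerman [8] gives time $\exp(n^{1/2+o(1)})$ for branching programs of size $n$. That of Gurjar and Volk [6] gives time $\exp(\tilde O(n^{1-1/2^{k-1}}))$ for a chain of polynomial width that reads each of $n$ roots $k$ times.

We settle the question for networks of bounded in-degree and bounded *branching depth*, meaning that every directed path contains boundedly many nodes with two or more children. Such networks consist of a bounded number of layers of in-trees, which may be arbitrarily deep. Examples are layered noisy-OR networks whose gates are expanded into trees, and the networks of [9], which have branching depth 1. We find a single family of obstructions. Excluding any one member gives deterministic polynomial time, although treewidth and the number of paths remain unbounded. A polynomial-time algorithm for the whole family would derandomize Boolean formulas.

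The degree of our polynomial grows very quickly with the parameters. We do not classify networks of unbounded branching depth.

## 2 Main Result

**Definition** The additive approximation problem is as follows.

*Input:* A Bayes network $\mathcal B$, a partial assignment $\mathcal E$, and $\epsilon\in(0,1)$.

*Output:* A number $p$ with $|p-\Pr(\mathcal E)|\le\epsilon$.

Additive null-evidence belief updating is the case where $\mathcal E$ assigns a single node. Only its ancestors matter, so that node may be taken to be the only sink. "Polynomial time" will mean deterministic time polynomial in the input size and $1/\epsilon$.

For $t\ge2$, the *round robin* $R_t$ has roots $r_1,\dots,r_t$, a chain of *junctions* $p_1\to\dots\to p_{t^2}$, and an edge $r_i\to p_j$ whenever $j\equiv i\pmod t$. For example, the chain of $R_3$ reads $r_1r_2r_3\,r_1r_2r_3\,r_1r_2r_3$. A *subdivision* replaces edges by internally disjoint directed paths. A graph is *$R_t$-free* if it contains no subdivision of $R_t$.

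**Theorem 1** *Fix $b$, $d$ and $t$. Additive approximation takes polynomial time on $R_t$-free networks with one sink, in-degree at most $d$, and branching depth at most $b$. The domain sizes and the number of nodes assigned by $\mathcal E$ are unrestricted.*

**Corollary 2** *Fix $k$ and $e$. On max-$k$-connected networks, with arbitrary in-degrees and domains, additive approximation takes polynomial time when $\mathcal E$ assigns at most $e$ nodes. For such $\mathcal E$, if $\pi=\Pr(X=x,\mathcal E)>0$, then $\Pr(X=x\mid\mathcal E)$ can be approximated within a factor $1+\epsilon$ in deterministic time polynomial in the input size, $1/\epsilon$ and $1/\pi$.*

*Formula approximation* is the problem of estimating, within $\pm\epsilon$, the fraction of assignments that satisfy a Boolean formula. Sampling solves it, but a deterministic polynomial-time algorithm would imply that NEXP does not have polynomial-size formulas (see [12]). A class of graphs is *closed under topological minors* if it contains a graph whenever some member contains a subdivision of that graph.

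**Theorem 3** *Let $\mathcal K$ be a class of directed acyclic graphs of bounded in-degree and bounded branching depth that is closed under topological minors.*

*(a) If some $R_t$ is not in $\mathcal K$, then additive null-evidence belief updating on $\mathcal K$ takes polynomial time.*

*(b) Otherwise, formula approximation reduces to it in polynomial time. If domain sizes are bounded by any fixed $q\ge5$, the two problems are polynomial-time equivalent.*

The proof of Theorem 1 has two parts. Lemma 5 reduces an expectation involving a tree to expectations involving smaller parts of that tree. Lemma 6 finds bottlenecks in $R_t$-free graphs, and conditioning on these makes the reduction terminate at bounded depth.

Several ingredients are known. We use the method of conditional expectations [15] and Pearl's conditioning [14]. Replacing a distribution by a short list that matches it in a Hilbert norm, repeatedly along a chain, is the idea of sequential kernel herding [11]. Removing a factor by Cauchy–Schwarz while duplicating the others goes back to multiparty communication complexity [1]. Round robins are a graph version of the formations studied for Davenport–Schinzel sequences [13].

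### 2.1 Choosing samples deterministically

If $\xi_1,\dots,\xi_M$ are independent random vectors of norm at most 1 in a Hilbert space, then

$$\mathbb E\Big\|\frac1M\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^2\le\frac1M.\tag{1}$$

Our procedures make *draws*, each of which selects an element of a finite set. They also *register penalties*. A penalty is a nonnegative function of specified future draws, and this function is fixed at registration. Its *current value* is its expectation when the outstanding draws are independent and uniform.

**Lemma 4** *Suppose that, whatever the outcomes, a procedure makes at most $L$ draws and registers at most $J$ penalties, each with current value at most $\gamma$ at registration. Given current values to accuracy $\gamma/(2L)$, we can make the draws deterministically so that every penalty ends at most $2J\gamma$.*

**Proof.** At each draw, try every outcome and keep one that minimizes the estimated sum of the current values. The true sum before the draw is the average of the true sums after it. Hence the draw raises the sum by at most $J\gamma/L$. Registrations add at most $J\gamma$ in total. $\square$

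### 2.2 Splitting a tree

In this subsection, the *variables* are independent and uniform on finite domains, and $[\cdot]$ denotes an indicator.

A *tree program* $F$ is a rooted tree with a finite set of states at each vertex. An inner vertex computes its state, by a table, from the states of its two *inputs*. A leaf either computes its state from the one variable labelling it, or is *constant* and has a single state. A variable may label any number of leaves, and its *home* is their lowest common ancestor. The top vertex outputs 0 or 1. We write $F_v$ for the state at $v$, and $F_v^{h\leftarrow a}$ for that state when the subtree of $h$ is replaced by the state $a$.

Let $G$ be any 0/1 function of the variables. Let $N$ bound the numbers of variables and vertices, and the sizes of all domains and state sets.

A *fragment* is the subtree of a vertex $v$, possibly with the subtree of one lower vertex $h$, the *hole*, removed. A *test* on it is a function $[F_v=a']$, or $[F_v^{h\leftarrow a}=a']$ if there is a hole. A variable is *confined* to the fragment if it labels a leaf of the fragment and no leaf outside it.

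A *moment* of $c$ functions is an expectation of their product, in which each factor has its own copy of every variable. For each variable, each of its $c$ copies is set to a constant or to one of $c$ fresh independent uniform variables. Thus copies may coincide. The variable is *frozen* if all its copies are constant.

A *simple query* lists at most two fragments. They lie in disjoint subtrees, neither contains the top of $F$, and at most one has a hole. The query asks for a moment of at most four factors, each equal to $G$ times one test on every listed fragment. *Every variable confined to a listed fragment must be frozen.*

**Lemma 5** *$\mathbb E[FG]$ can be computed within $\pm\epsilon$ in deterministic time $(N/\epsilon)^{O(1)}$, given answers to simple queries with accuracy $(\epsilon/N)^{O(1)}$.*

**Proof.** A *pattern* assigns values to some variables and leaves the others uniform. A *list* of patterns denotes their uniform mixture. Lists on disjoint sets of variables can be multiplied. We write $U$ for the uniform distribution.

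*Path queries.* We first answer a second kind of query. A *path query* is a moment of at most two factors, each equal to $G$ times a test on one common fragment, which may contain the top of $F$. We require that the homes of all unfrozen variables confined to this fragment lie on one path descending from its top.

Merge the factors by treating the fresh copies of each variable as one variable. Let $\tilde F_v$ be the tuple of states at $v$, and let $\tilde G$ be the product of the copies of $G$. Number the path $v_1,\dots,v_j$ from the bottom. Let $W_i$ consist of the unfrozen confined variables with home among $v_1,\dots,v_i$.

Start with the list $\mu_0$ containing the empty assignment. At step $i$, register

$$P=\mathbb E_y\sum_a\Big(\sum_x(\mu_i-\mu_{i-1}\times U)(x)\,[\tilde F_{v_i}(x,y)=a]\,\tilde G(x,y)\Big)^2,$$

where $x$ assigns $W_i$ and $y$ assigns the other variables. Then draw the list $\mu_i$ of $M$ assignments from $\mu_{i-1}\times U$. Each assignment takes one draw from $\mu_{i-1}$ and one draw per new variable.

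By (1), $P$ has value at most $1/M$ at registration. The variables of $W_i$ affect the tests only through $\tilde F_{v_i}$, which has at most $N^2$ values. So step $i$ changes the required expectation by at most $N\sqrt P$. Under Lemma 4, the total change is at most $N^2\sqrt{2N/M}$.

To evaluate $P$, expand the square and enumerate the list entries involved. This freezes $W_{i-1}$. If $v_i$ is a leaf, also enumerate the copies of its variable, which makes the tests constant. Otherwise, sum over the states of the two inputs of $v_i$, omitting an input that is the hole. This leaves tests on at most two smaller fragments. A variable confined to one of them either was frozen already or belongs to $W_{i-1}$. Thus the current value of $P$ is a combination, with bounded coefficients, of polynomially many simple queries. The final expectation under $\mu_j$ expands in the same way. Hence path queries can be answered in polynomial time.

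*Changing the context.* For a vertex $u$, split the variables into three sets:

- $S_u$, those with home in the subtree of $u$;
- $Z_u$, the other variables that occur in that subtree;
- $Y_u$, all the rest.

Their assignments are denoted $x,z,y$, and $z$ is always uniform. For lists $\mu$ on $S_u$ and $\nu,\nu'$ on $Y_u$, put $\bar\mu=(\mu+U)/2$ and

$$\Delta_a(z,y)=\sum_x(\mu-U)(x)\,[F_u(x,z)=a]\,G(x,z,y),$$

$$\mathrm{err}_u(\mu,\nu)=\mathbb E_z\sum_a\big(\mathbb E_{y\sim\nu}\Delta_a(z,y)^2\big)^{1/2},$$

$$K_\nu(x,x',z)=\mathbb E_{y\sim\nu}\,G(x,z,y)\,G(x',z,y),$$

$$\mathrm{gap}_u(\mu;\nu,\nu')=\mathbb E_z\,\mathbb E_{x,x'\sim\bar\mu}\,(K_\nu-K_{\nu'})^2 .$$

The gap involves no test on $F$. Nevertheless, it controls whether a list that is accurate in the context $\nu$ stays accurate in the context $\nu'$:

$$|\mathrm{err}_u(\mu,\nu)-\mathrm{err}_u(\mu,\nu')|\le2\sqrt N\;\mathrm{gap}_u(\mu;\nu,\nu')^{1/4}.\tag{2}$$

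To see this, fix $z$ and let $c_a(x)=(\mu-U)(x)[F_u(x,z)=a]$. Then $\mathbb E_\nu\Delta_a^2=\sum_{x,x'}c_a(x)c_a(x')K_\nu$. Also $\sum_a|c_a(x)c_a(x')|\le4\bar\mu(x)\bar\mu(x')$. Therefore

$$\sum_a|\mathbb E_\nu\Delta_a^2-\mathbb E_{\nu'}\Delta_a^2|\le4\,\mathbb E_{x,x'\sim\bar\mu}|K_\nu-K_{\nu'}|.$$

Now (2) follows from $|\sqrt p-\sqrt{p'}|\le\sqrt{|p-p'|}$, Cauchy–Schwarz over $a$, and Jensen's inequality.

*The construction.* Fix a new list length $M$. The procedure $\mathrm{Sample}(u,\nu)$ returns a list $\mu$ of $M$ assignments to $S_u$, called *particles*. Their coordinates are drawn one at a time. The procedure first registers $P_1=\mathrm{gap}_u(\mu;\nu,\nu')$ and draws a list $\nu'$ of $M$ patterns from $\nu$. It then calls $\mathrm{Visit}(u,\rho)$, where $\rho$ contains only the empty assignment.

The call $\mathrm{Visit}(v,\rho)$ draws the $S_v$-coordinates of all particles. The list $\rho$ is a temporary stand-in for subtrees that will be visited later.

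Let $|v|$ be the number of leaves in the subtree of $v$. If $v$ is inner, name its inputs $v_1,v_2$ so that $|v_1|\ge|v_2|$. Let $\lambda^-,\lambda^+,\lambda^{++},\lambda^{\rm out}$ be the lists of partially drawn particles on entry and after steps (3), (4), (5) below, respectively. Put $\nu^\pm=\nu'\times\lambda^\pm\times\rho$. At a leaf only step (5) is performed, and $\lambda^{++}=\lambda^-$.

(1) Compute $\sigma=\mathrm{Sample}(v_2,\nu^-)$. This call has its own particles.

(2) Register $P_2=\mathrm{gap}_{v_2}(\sigma;\nu^-,\nu^+)$ and the penalties $P_3^-,P_3^+$ defined below. Draw a list $\rho'$ of $M$ assignments from $\rho\times\sigma$.

(3) Call $\mathrm{Visit}(v_1,\rho')$.

(4) Call $\mathrm{Visit}(v_2,\rho)$.

(5) Register $P_4$, defined below. In every particle, draw the variables with home $v$.

Consider the subtrees hanging off the path from $u$ to $v$. On entry, $\lambda^-$ assigns exactly the variables with homes in those already visited, and $\rho$ assigns exactly the variables with homes in the others. Every remaining variable of $S_u\setminus S_v$ has its home on the path. In particular, $\nu^\pm$ assigns only variables of $Y_{v_2}$.

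Within $\mathrm{Sample}(u,\nu)$, we take $y\sim\nu'$ and let $o$ range over the states of $u$. For a list $\alpha$ on $S_u$, define

$$H[\alpha](o,z,y)=\mathbb E_{x\sim\alpha}[F_u(x,z)=o]\,G(x,z,y).$$

The remaining penalties are

$$P_3^\pm=\mathbb E_{w\sim\lambda^\pm,\,z,\,y}\sum_{a,o}\Gamma_{a,o}^2,\qquad P_4=\mathbb E_{z,y}\sum_o\big(H[\lambda^{\rm out}\times\rho]-H[\lambda^{++}\times\rho]\big)^2,$$

where

$$\Gamma_{a,o}=\sum_x(\rho'-\rho\times\sigma)(x)\,[F_u^{v_1\leftarrow a}(x,w,z)=o]\,G(x,w,z,y).$$

In this last formula, $x$ assigns the variables of $\rho'$, and $w$ assigns the rest of $S_u$.

Two things must be shown:

(i) In time polynomial in $N$ and $M$, all penalties can be made at most $\eta=10N^3/M$.

(ii) If they are, and $\eta\le1$, then every call of Sample returns $\mu$ with $\mathrm{err}_u(\mu,\nu)\le3N^2\theta$, where $\theta=2\sqrt N\eta^{1/4}$.

*Proof of (i).* The number $\tau(v)$ of visits generated by a visit to $v$ satisfies $\tau(v)=1+\tau(v_1)+2\tau(v_2)$. By induction, $\tau(v)\le|v|^2$. So there are at most $5N^2$ penalties. Every list has at most $M^3$ patterns.

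At registration, (1) bounds $P_1$, $P_2$ and $P_4$ by $1/M$. For $P_1$, apply it to the draws of $\nu'$ with $\mu$ fixed. For $P_2$ and $P_4$, apply it to the new coordinates of the particles. Applying (1) to the draws of $\rho'$, separately for each $a$, bounds $P_3^\pm$ by $N/M$.

To compute current values, expand the squares and enumerate the list entries involved. An outstanding particle coordinate becomes a fresh uniform variable.

- The terms of $P_1$ and $P_2$ are moments of four copies of $G$. These are simple queries with no fragment.
- The terms of $P_3^\pm$ are path queries on the subtree of $u$ with hole $v_1$. Variables occurring under $v_1$ are not confined to this fragment. The confined variables are frozen by the lists or have homes on the path from $u$ to $v$.
- The terms of $P_4$ are path queries on the subtree of $u$, along the same path.

Lemma 4 now gives (i).

*Proof of (ii).* Use the seminorm

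$$\|f\|=\mathbb E_z\sum_o(\mathbb E_yf^2)^{1/2}\le\sqrt N\Big(\mathbb E_{z,y}\sum_of^2\Big)^{1/2}.$$

We show by induction on $|v|$ that every visit to $v$, within any call of Sample, satisfies

$$\|H[\lambda^{\rm out}\times\rho]-H[\lambda^-\times\rho]\|\le\beta(v):=(3|v|^2-2)\,\theta.\tag{3}$$

For $v=u$, the left side is $\mathrm{err}_u(\mu,\nu')$. By (2) and the bound on $P_1$, inequality (3) then gives

$$\mathrm{err}_u(\mu,\nu)\le\beta(u)+\theta,\tag{4}$$

which implies (ii).

At a leaf, (3) follows from the bound on $P_4$. At an inner vertex we need two inequalities:

$$\|H[\lambda^\pm\times\rho\times\sigma]-H[\lambda^\pm\times\rho]\|\le\mathrm{err}_{v_2}(\sigma,\nu^\pm),\tag{5}$$

$$\|H[\lambda^\pm\times\rho']-H[\lambda^\pm\times\rho\times\sigma]\|\le(NP_3^\pm)^{1/2}\le\theta.\tag{6}$$

For (5), let $w\sim\lambda^\pm\times\rho$ assign $S_u\setminus S_{v_2}$, and let $\Delta_a$ be defined for $v_2$ and $\sigma$. The difference at $o$ equals

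$$\mathbb E_w\sum_a[F_u^{v_2\leftarrow a}(w,z)=o]\,\Delta_a .$$

The indicator does not depend on $y$, and it sums to 1 over $o$. By the triangle inequality, the seminorm is at most $\mathbb E_{w,z}\sum_a(\mathbb E_y\Delta_a^2)^{1/2}$. The law of $(w,z,y)$ is the product of the uniform law on $Z_{v_2}$ and $\nu^\pm$ on $Y_{v_2}$. Jensen's inequality now gives (5).

For (6), note that $F_{v_1}$ does not depend on the variables of $\rho'$. So the difference at $o$ is $\mathbb E_w\sum_a[F_{v_1}(w,z)=a]\,\Gamma_{a,o}$. Its square is at most $\mathbb E_w\sum_a\Gamma_{a,o}^2$.

Table 1 leads from $\lambda^-\times\rho$ to $\lambda^{\rm out}\times\rho$.

| Next list | Change in $H$ is at most | Reason |
|---|---|---|
| $\lambda^-\times\rho\times\sigma$ | $\beta(v_2)+\theta$ | (5), (4) |
| $\lambda^-\times\rho'$ | $\theta$ | (6) |
| $\lambda^+\times\rho'$ | $\beta(v_1)$ | induction |
| $\lambda^+\times\rho\times\sigma$ | $\theta$ | (6) |
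| $\lambda^+\times\rho$ | $\beta(v_2)+2\theta$ | (5), (4), and (2) with $P_2$ |
| $\lambda^{++}\times\rho$ | $\beta(v_2)$ | induction |
| $\lambda^{\rm out}\times\rho$ | $\theta$ | $P_4$ |

*Table 1. The replacements made during one visit.*

The total is $\beta(v_1)+3\beta(v_2)+6\theta$. This is at most $\beta(v)$, because $|v_1|^2+3|v_2|^2\le|v|^2$. So (3) and (ii) hold.

Finally, call Sample at the top of $F$ with $\nu=U$, choosing $M=O(N^{13}/\epsilon^4)$ so that $3N^2\theta\le\epsilon/2$. Then $\mathbb E_{x\sim\mu}F(x)\,\mathbb E_yG(x,y)$ is within $\epsilon/2$ of $\mathbb E[FG]$. It can be evaluated with $M$ simple queries. $\square$

### 2.3 Finding bottlenecks

Let $D$ be an $R_t$-free acyclic graph with one sink, in-degree at most 2, and branching depth at most $b$, where $b\ge1$. A node is *branching* if it has several children. The *level* of $v$ is the largest number of branching nodes on a path from $v$ to the sink, counting $v$. Along an edge, the level drops if the tail is branching and stays the same otherwise. Thus a path is forced for as long as it stays in one level.

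Given a set $C$ of nodes, $x$ *sees* $c\in C$ if some path from $x$ to $c$ meets $C$ only in $c$. Paths of length zero are allowed. Put $m=t^{2b}$ and $s=4^m$.

**Lemma 6** *Let $c_1,\dots,c_s\in C$ be distinct nodes of level $\ell$. In polynomial time one can find at most $t2^msb$ branching nodes, outside $C$ and of level above $\ell$, such that every root that sees all the $c_j$ reaches one of them by a path avoiding $C$.*

**Proof.** A root $x$ that sees all the $c_j$ has level above $\ell$. Fix one witnessing path to each $c_j$, and let $V_x$ be the set of nodes of level above $\ell$ on these paths. It contains at most $sb$ branching nodes. If two such sets meet, following the forced edges shows that they share a branching node.

Greedily choose a maximal family of disjoint sets $V_x$, and return their branching nodes. It suffices to show that the family has fewer than $t2^m$ members. Suppose otherwise. We construct a subdivision of $R_t$.

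(1) Let $T_j$ be the set of level-$\ell$ nodes that see $c_j$. These sets are disjoint. Choose one outgoing edge at every node other than the sink, obtaining a spanning in-tree. Walk backwards in it from the sink to a leaf, always entering a subtree that contains the most $c_j$. Call the resulting path $\Pi$.

(2) Project each node to the first node of $\Pi$ on its route in the in-tree. During the backward walk, consider one plus the number of $c_j$ in the current subtree. This quantity changes only on passing the projection of some $c_j$, and then it at most halves. So the $c_j$ have at least $\log_2(s+1)\ge2m$ distinct projections. Keep $m$ of the $c_j$ with distinct projections, either all on $\Pi$ or all off $\Pi$.

(3) Choose any one node in each kept $T_j$, and follow its route to $\Pi$. These routes are disjoint, and the order of their endpoints on $\Pi$ does not depend on the choices. Indeed, if the kept $c_j$ are on $\Pi$, each route stays in $T_j$, and the sets $T_j\cap\Pi$ are disjoint intervals. If they are off $\Pi$, each route ends at the projection of $c_j$.

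(4) For each $V_x$ in the family, stop the paths to the kept $c_j$ when they enter $T_j$. Their union contains an out-tree with inner nodes in $V_x$ and one leaf in each kept $T_j$. It has $t^{2b}$ leaves and at most $b$ branchings on any path. So some node of it has at least $t^2$ children. This *centre* has paths, disjoint except at the centre, into $t^2$ different sets $T_j$.

By the pigeonhole principle, $t$ centres use the same $t^2$ sets $T_j$. Order these sets along $\Pi$ and assign them to the centres cyclically. Join each set to its centre by the path from (4), and continue to $\Pi$ as in (3). The routes and the used part of $\Pi$ have level at most $\ell$, so they avoid every $V_x$. We have a subdivision of $R_t$, a contradiction. $\square$

### 2.4 The algorithm

**Proof of Theorem 1.** We may assume $b\ge1$. Let $\mathcal B$ have $n$ nodes and domains of size at most $q$. We first put it in a normal form.

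(1) Round every CPT row to a distribution whose entries are multiples of $1/K$, where $K$ is the least power of two with $K\ge2nq/\epsilon$. This changes $\Pr(\mathcal E)$ by at most $\epsilon/2$.

(2) Replace each node by a chain of at most $d+1$ deterministic nodes. The chain collects the values of the parents one at a time. Its last node reads a private uniform root with $K$ values and produces the value of the original node.

(3) Add to each value a bit recording whether all assigned ancestors, including the node itself, agree with $\mathcal E$.

The resulting graph $D$ has in-degree at most 2 and branching depth at most $b$. We need the probability that the bit at its sink is 1.

The graph $D$ is $R_{(d+1)t}$-free. Otherwise, keeping every $(d+1)$-th root gives a subdivision of $R_t$ with no two junctions in one chain. It uses no private root, since these have only one child. It meets each chain in at most one subpath, which is a single node if it contains a root of the subdivision. Contracting the chains would therefore give a subdivision of $R_t$ in $\mathcal B$. From now on, $s$ is the constant of Lemma 6 for $D$.

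*Instances.* The recursion keeps $D$ fixed. An *instance* consists of:

- a uniform variable and a table at each root, and a deterministic table at every other node;
- a set $C$ of nodes, each with a *declared* value that its children read in place of its computed value;
- a set of *active* nodes in $C$, each with a *check*, that is, a condition on its computed value.

The value of the instance is the probability that all checks hold. A root is *frozen* if its variable has just one value. Initially, $C$ contains only the sink, which is active. We use two operations.

*Cutting* a node outside $C$ means adding it to $C$ as an active node, checking that its computed value equals its declared value, and summing over all declarations. For each input, exactly one declaration passes this check, and it leaves all computed values unchanged. So the sum equals the old value.

*Eliminating* an active node $c$ means applying Lemma 5. Let $G$ indicate that all other checks hold. Let $F$ compute the check at $c$ by unfolding. Its vertices are the paths that end at $c$ and meet $C$ only there, together with constant leaves where needed. A path is determined by its start and at most $b$ choices, so $F$ has polynomial size. Call the start of a path its *origin*.

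We express each simple query as a sum of instances. Fragments and holes at constant leaves are trivial and are discarded. Let $B$ consist of the origins of the tops of the listed fragments and of the hole. Then $|B|\le3$ and $B\cap C=\emptyset$. For each factor of the moment, proceed as follows.

(1) Make $c$ inactive, keeping it in $C$.

(2) If the origin of the hole has the level of $c$, its only route is the forced path to $c$. Add it to $C$ as an inactive node, and declare the state that the test substitutes. This affects neither $G$ nor the other fragment.

(3) If the origin of the hole has a higher level, consider the path from the hole to the top of its fragment. Give each node after the first on the corresponding path of $D$ a second coordinate, which computes its value under the substitution. Each test is now a condition on the value at the origin of its fragment's top.

(4) Cut the nodes of $B$ not yet in $C$, and add the tests to their checks.

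All factors have the same set $C$ and the same active nodes. Run them in parallel, using tuples as values. The new variable at a root is the tuple of its fresh copies, so variables frozen in the query become frozen roots. We obtain polynomially many instances of polynomial size.

*Phases.* Along each branch of the recursion, repeat the following until all roots are frozen. The instance can then be evaluated directly.

(1) For every $s$ nodes of the current set $C$ that have equal level, compute the nodes given by Lemma 6. Then cut all these nodes.

(2) Eliminate, one after another, the nodes that are active at the end of step (1).

(3) Freeze every root that sees no active node. Such roots do not affect the value.

It remains to prove the following:

(i) There are at most $(s+1)^{b+1}$ phases.

(ii) The total running time is polynomial.

*Proof of (i).* The *profile* of a root $x$ is $(n_b,\dots,n_0)$, where $n_\ell$ counts the level-$\ell$ nodes of $C$ that $x$ sees. We order profiles lexicographically.

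Suppose a node $v$ is added to $C$. If $x$ cannot reach $v$ while avoiding $C$, its profile is unchanged. Otherwise $x$ now sees $v$, and there are two cases.

- The forced path from $v$ meets $C$ within the level of $v$. Only the first such node can cease to be seen, so the profile does not decrease.
- It does not, in which case we call $v$ *exposed*. Only nodes of lower level can cease to be seen. So the entry at the level of $v$ increases, and the entries at higher levels are unchanged.

Hence profiles never decrease. When several nodes are added together, we may analyse the additions in any order.

We claim that after eliminating $c$, every root $x$ has a larger profile, or is frozen, or sees no active node of $B$. This is clear if $x$ did not see $c$, since it then cannot reach $B$ while avoiding $C$. So suppose that it did.

Every node of $B$ above the level of $c$ is exposed, because it has a path to $c$ that meets $C$ only there. If $x$ reaches such a node while avoiding $C$, its profile increases. Otherwise, the only change is that $c$ is replaced, among the nodes seen by $x$, by a nonempty subset of $B\cup\{c\}$ of the same level. If this subset has two or more members, the profile increases. If it is a single inactive node, $x$ sees no active node of $B$.

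Finally, suppose that it is a single active node $v$. Having the level of $c$, this node is the origin of exactly one vertex of $F$, which is the top of a listed fragment. Every path representing a leaf labelled $x$ meets $B\cup\{c\}$ first at $v$. So all these leaves lie under that top, and none lies in its hole. Thus $x$ is confined to the fragment, and the simple query freezes it. This proves the claim.

Step (2) of a phase deactivates every node that was active before it. By the claim, a root that is still unfrozen after step (3) has increased its profile during the phase.

Now *truncate* each profile: replace its first entry that is at least $s$, if there is one, by $s$, and all later entries by 0. We show that the truncated profile of every surviving root increases in each phase. If all entries were below $s$ at the start of the phase, this follows from the increase of the profile. Otherwise, let $\ell$ be the highest level with $n_\ell\ge s$. By Lemma 6, step (1) adds a branching node of level above $\ell$ that the root reaches while avoiding $C$. Branching nodes are exposed. So the part of the profile above $\ell$ increases, and with it the truncated profile.

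There are at most $(s+1)^{b+1}$ truncated profiles, which gives (i).

*Proof of (ii).* Step (1) of a phase adds $O(|C|^s)$ nodes to $C$, and each elimination adds at most three. By (i), the number of operations along any branch is therefore bounded in terms of $b,d,t$ alone. Each operation makes polynomially many recursive calls, on instances of polynomial size, to inverse-polynomial accuracy. A bounded composition of polynomials is a polynomial. $\square$

### 2.5 Consequences

**Proof of Corollary 2.** We may assume that $\mathcal E$ is nonempty. Delete the nodes that are neither assigned nor ancestors of assigned nodes. Join the at most $e$ remaining sinks to a new constant sink. Reduce in-degrees to 2 by collecting parent values along chains. The new domains are no larger than the CPTs.

Every node now has at most $ke$ paths to the sink. Each branching node on a path to the sink gives its first node a further such path, so the branching depth is below $ke$. A root of a subdivided $R_{ke+1}$ would have more than $ke$ paths to the sink. Hence Theorem 1 applies.

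For relative approximation, estimate $\pi$ with errors $\delta=1/2,1/4,\dots$ until the estimate $p$ satisfies $\delta\le\epsilon p/10$. This happens once $\delta\le\epsilon\pi/11$, if not earlier, and it guarantees $\delta\le\epsilon\pi/9$. Estimate $\Pr(\mathcal E)$, which is at least $\pi$, with the same error $\delta$, and divide. $\square$

**Proof of Theorem 3.** If $R_t\notin\mathcal K$, every member of $\mathcal K$ is $R_t$-free. Applying Theorem 1 to the query node and its ancestors gives (a).

Now suppose that $\mathcal K$ contains every $R_t$. By formula balancing [18] and Barrington's theorem [2], a Boolean formula can be converted in polynomial time into an equivalent program with five states, in which each instruction reads one prescribed variable. Let $t\ge2$ be at least the number of variables and at least the number of instructions.

Make the roots of $R_t$ fair bits, and let each junction store the state of the program. In the $j$-th round, the junction that reads the variable of instruction $j$ executes it. All other junctions copy the state, which is initially the start state. The probability that the last junction holds the accepting state is the fraction of satisfying assignments. This is the reduction in (b).

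Conversely, fix a bound $q$ on the domains, and unfold the normal form of Section 2.4 into a tree of polynomial size. Let the state of each private root be the map from parent values to node values that it selects. All state sets now have constant size. Each leaf state depends on $\log_2K$ fair bits, so it is described by formulas of polynomial size.

Apply Spira's balancing argument [18]: choose a vertex that splits the tree into parts of comparable size, take the disjunction over its states, and recurse on both parts. This adds only logarithmic depth. It yields a formula of polynomial size whose fraction of satisfying assignments is within $\epsilon/2$ of the required marginal. $\square$
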